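# Necessary and Sufficient Hamilton–Jacobi Conditions for Stable Local Minima in Multidimensional Control Problems with State Restrictions

Claude

*Autonomous unpublished manuscript*

A dual problem of dynamic programming type is given for control problems on a Lipschitz domain in $\mathbf R^m$ with vector-valued states, state and control restrictions, and Borel data. Its unknowns are functions of $O(k^m)$ local mean values of the state, with the same $k$ on all scales. Call a strong local minimum stable if an augmented Lagrangian with some penalty parameter $K$ grows at least like $c\|\cdot\|_{H^1}^2$. We prove that a minimum is stable if and only if it has an exact dual verification with a positive margin. A range $k$ of order $\max\{1,K/c\}$ suffices, and for $m\ge2$ this order cannot be lowered in general. No convexity is assumed, and the optimal control need only be measurable. Two consequences are a Riccati criterion for the coercivity of systems with bounded measurable coefficients, and a duality gap $O(k^{-1/2})$ for coercive variational problems whose integrands satisfy a Lipschitz condition of quadratic growth.

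Key words: *Necessary and sufficient optimality conditions, multidimensional control problems, duality, dynamic programming*

AMS subject classification: 49K20, 49L20, 49N15, 49J45

## 1. Introduction

Let $\Omega\subset\mathbf R^m$ be a bounded Lipschitz domain. This paper deals with the problem

**(P)** Minimize $J(x,u)=\int_\Omega r(t,x(t),u(t))\,dt$

under the *state equation*
$$\nabla x(t)=g(t,x(t),u(t))\quad\text{a.e.},\tag{1.1}$$
the *state and control restrictions*
$$x(t)\in G(t)\subset\mathbf R^n,\qquad u(t)\in U\quad\text{a.e.},\tag{1.2}$$
and the *boundary condition*
$$x-b\in H_0^1(\Omega;\mathbf R^n).\tag{1.3}$$
Here $r$ and $g$ are Borel functions, $U$ and the graph of $G$ are Borel subsets of Euclidean spaces, and $b\in H^1$. A pair $(x,u)$ with measurable $u$ is *admissible* if it satisfies (1.1)–(1.3) and $r(\cdot,x,u)$ is integrable. We suppose that such a pair exists.

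Pickenhain and Tammer [16] obtained sufficient conditions for strong local optimality from the duality of Klötzler [9]. Starting from a matrix Riccati inequality, they construct a function $S(t,\xi)$ that satisfies a Hamilton–Jacobi inequality near the reference trajectory. This reduces a statement about all admissible pairs to local inequalities in finitely many variables. We ask whether every nondegenerate local minimum admits such a reduction.

For $m=1$ the Hamilton–Jacobi dual has no gap to the relaxed problem (Vinter and Lewis [19]). For multiple integrals, absence of a gap is known for scalar states under convexity in the gradient [10] and for convex problems [6, 8]. For $m,n\ge2$ gaps do occur [6, 10].

The sufficiency theorems based on quasiconvexity and the second variation [4, 7] provide no verification function. They use the continuity of the gradient of the extremal, and they fail for Lipschitz extremals [11]. The difficulty is present even for quadratic functionals. In the scalar case positivity is described by Riccati inequalities [12], while for systems with measurable coefficients the Legendre–Hadamard condition does not even imply Gårding's inequality [20].

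We answer the question by changing the dual. The point value $\xi$ is replaced by the means of $x$ over the faces of a grid of $k^m$ cells, and the mesh size serves as the time of dynamic programming. The *range* $k$ stays fixed while the mesh size tends to zero. The results are as follows.

- A strong local minimum is stable (Definition 1) if and only if it has an exact verification with a positive margin. Every odd $k\ge C_0\max\{1,K/c\}$ will do, where $C_0$ depends only on $\Omega$ (Theorems 1 and 2).
- The order $K/c$ is optimal for $m\ge2$ and $n=4m$ (Theorem 3).
- For variational problems with locally $C^{1,1}$ integrands, the criterion characterizes ordinary quadratic growth under variations with bounded gradients. The gradient of the minimizer may have arbitrary discontinuities (Corollary 1).
- We also obtain the Riccati criterion and algebraic bounds for the duality gap (Corollaries 2 and 3).

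Two limitations should be noted. A verification consists of countably many inequalities of bounded dimension, so it is not a finite algorithm. Also, when restrictions are active, we do not claim that quadratic growth on the admissible set alone implies stability. Assertion 5 gives a sufficient condition for that case.

Several tools come from other fields. The notion of stability is modelled on Rockafellar's theory of augmented Lagrangians [18]. Face means are the unknowns of nonconforming finite elements [17], and Bellman functions on dyadic cubes are common in harmonic analysis [14]. Averaging over shifted dissections is Arora's device [2], and our windows generalize the three lattice construction in [13]. Bruno and Pasqualotto [3] verified quasiconvexity across scales, by the heat flow, for a special class of integrands. The example in Section 5 develops the two-valued example of [10]. The main new step is Assertion 4: the errors caused by cutting the domain on all scales add up to $O(1/k)$, regardless of the number of scales.

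## 2. A dual problem of range k and the verification principle

After a change of scale and a translation we have $\overline\Omega\subset Q=(0,1)^m$. Replacing $x$ by $x-b$, we assume $b=0$. When a pair $(x^*,u^*)$ is examined, we make this substitution with $b=x^*$, so that $x^*=0$. Functions in $H_0^1=H_0^1(\Omega;\mathbf R^n)$ are extended by zero.

We write $[x]=(x,\nabla x)$ and $\zeta=(\xi,F)\in\mathbf R^n\times\mathbf R^{n\times m}$. The norm of $L^2(B)$ is $\|\cdot\|_B$, the index being omitted for $B=\mathbf R^m$, and $\|x\|_1=\|[x]\|$. Unless stated otherwise, constants $C,C_0,C_1$ depend only on $\Omega$.

A *costate* is a matrix function $p\in L^2(\Omega)$ with $\operatorname{div}p\in L^2(\Omega)$. For $K>0$ and $t\in\Omega$ put
$$\ell_{p,K}(t,\zeta)=\inf_{\xi\in G(t),\,v\in U}\Big\{r(t,\xi,v)-p\cdot g(t,\xi,v)-\operatorname{div}p\cdot\xi+K\big|\zeta-(\xi,g(t,\xi,v))\big|^2\Big\}.$$
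For $t\notin\Omega$ put $\ell_{p,K}(t,\zeta)=K|\zeta|^2$. This function is nondecreasing in $K$, and
$$\ell_{p,K}(t,\zeta')\le\ell_{p,2K}(t,\zeta)+2K|\zeta-\zeta'|^2.\tag{2}$$
For $\zeta(\cdot)\in L^2$, the function $\ell_{p,K}(\cdot,\zeta(\cdot))$ is measurable by the projection theorem, and any admissible pair yields an integrable majorant. Hence
$$A_{p,K}(x)=\int_\Omega\ell_{p,K}(t,[x])\,dt\in[-\infty,\infty)$$
is defined on $H_0^1$. By measurable selection, $A_{p,K}(x)$ is the infimum of the augmented Lagrangian
$$J(\xi,u)+\int_\Omega(\operatorname{div}p,p)\cdot w\,dt+K\|w\|_\Omega^2,\qquad w=[x]-(\xi,g(\cdot,\xi,u)),\tag{3}$$
over all measurable $(\xi,u)$ which satisfy (1.2) and for which the terms are finite. In particular, $A_{p,K}(x)\le J(x,u)$ for admissible pairs.

Let $(\mathrm P_\varepsilon)$ be the problem (P) with the additional state restriction $|x-x^*|\le\varepsilon$.

**Definition 1:** An admissible pair $(x^*,u^*)$ is a *stable strong local minimum with constants* $c,K>0$ if there are an $\varepsilon>0$ and a costate $p$ such that, for $(\mathrm P_\varepsilon)$,
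$$A_{p,K}(x)\ge J(x^*,u^*)+c\|x-x^*\|_1^2\qquad\text{for all }x\in H_0^1.\tag{4}$$

Such a pair is a strong local minimum with quadratic growth in $H^1$.

**Arrays.** The *cells* of generation $j\ge0$ are the cubes $h(a+[0,1]^m)$ with $h=2^{-j}$ and $a\in\mathbf Z^m$. A *box* is a rectangular union of cells. An *array* $y$ of generation $j$ on a box $B$ assigns a vector $y_f\in\mathbf R^n$ to each $(m-1)$-dimensional cell face $f\subset B$, with $y_f=0$ whenever $f\cap Q=\emptyset$. Thus the only array of generation 0 is $0$.

The face means of a function $x$ are denoted by $y^j(x)$. Averaging an array $z$ of generation $j+1$ over the $2^{m-1}$ parts of each coarser face gives an array $\bar z$ of generation $j$. We have $\overline{y^{j+1}(x)}=y^j(x)$.

Let $P$ be a cell with centre $t_P$, and let $y_\alpha^\pm$ be the entries on its two faces normal to the $\alpha$-th axis. Let $F_P$ be the matrix with columns $(y_\alpha^+-y_\alpha^-)/h$, and put
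$$s_{P,\alpha}=\tfrac12(y_\alpha^++y_\alpha^-),\qquad \xi_P=\frac1m\sum_\alpha s_{P,\alpha},\qquad a_P(t)=\xi_P+F_P(t-t_P).$$
The functions $F_y$ and $\zeta_y$ are defined by $F_y=F_P$ and $\zeta_y=[a_P]$ on $P$.

A *piece* $D$ is either a cell or the union of two cells with a common face. Put
$$\omega_P(y)=h^{m-2}\sum_\alpha|s_{P,\alpha}-\xi_P|^2,\qquad\omega_{P\cup P'}(y)=h^m|F_P-F_{P'}|^2,\qquad\omega(y;B)=\sum_{D\subset B}\omega_D(y).$$
Then $\omega(y;B)=0$ exactly when $y$ consists of the face means of one affine function on $B$. For $x\in H^1(B)$ we have
$$\|\zeta_{y^j(x)}-[x]\|_B\to0,\qquad\omega(y^j(x);B)\to0\qquad(j\to\infty).\tag{5}$$
Indeed, this is clear for smooth $x$. The trace and Poincaré inequalities on each cell bound $\|\zeta_{y^j(x)}\|_B^2+\omega(y^j(x);B)$ by $C\|[x]\|_B^2$, so (5) follows by density.

**Windows.** Fix an odd $k\ge3$. The *windows* of generation $j$ are the cubes $2^{-j}(a+[0,k]^m)$ with $a\in\mathbf Z^m$. Let $\mathcal W_j$ be the finite set of those which meet $Q$. Almost every point of $Q$ lies in exactly $k^m$ of them.

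Halving the edges of a window produces its $2^m$ *children*, which have the indices $2a+ke$ with $e\in\{0,1\}^m$. Since $k$ is odd, every window of generation $j+1$ has exactly one parent. Windows which miss $Q$ carry only the zero array, and all functions attached to them are set equal to zero.

**Definition 2:** An element $S$ of $\mathbf S_k$ consists of a costate $p$, a number $\kappa>0$, a *margin* $\delta\ge0$, and, for all $j$ and $W,\tilde W\in\mathcal W_j$,

- a real function $S_W$ of the arrays of generation $j$ on $W$;
- a real *flux* $N_{W\tilde W}=-N_{\tilde WW}$, depending only on the entries of generation $j+1$ in $W\cap\tilde W$.

For every $W\in\mathcal W_j$ and all arrays $y,z$ on $W$ of generations $j$ and $j+1$, respectively, we require
$$S_W(\bar z)\le\sum_{W'\text{ child of }W}S_{W'}(z)+\sum_{\tilde W\in\mathcal W_j}N_{W\tilde W}(z),\tag{HJ}$$
$$S_W(y)\le\int_W\big(\ell_{p,\kappa}(t,\zeta_y)-\delta|\zeta_y|^2\big)\,dt+\kappa\,\omega(y;W).\tag{B}$$
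The dual problem is

**(D$_k$)** Maximize $L(S)=k^{-m}\sum_{W\in\mathcal W_0}S_W(0)$ over $S\in\mathbf S_k$.

Each $S_W$ has at most $mnk^{m-1}(k+1)$ real arguments. The last sum in (HJ) is a discrete divergence.

**Assertion 1** (Verification principle): *Every $S\in\mathbf S_k$ satisfies*
$$L(S)+\delta\|x\|_1^2\le A_{p,2\kappa}(x)\qquad\text{for all }x\in H_0^1.\tag{6}$$
*In particular, $L(S)\le J(x,u)$ for all admissible pairs.*

**Proof:** Insert $z=y^{j+1}(x)$ in (HJ) and sum over $\mathcal W_j$. The fluxes cancel and each window of $\mathcal W_{j+1}$ occurs once. Hence $\sum_{W\in\mathcal W_j}S_W(y^j(x))$ is nondecreasing in $j$. With $y=y^j(x)$, conditions (B) and (2) give
$$L(S)\le A_{p,2\kappa}(x)+2\kappa\|\zeta_y-[x]\|^2-\delta\|\zeta_y\|^2+\kappa\,\omega(y;[-1,2]^m).$$
Now let $j\to\infty$ and use (5). ∎

**Remark 1:** Let $\hat S(t,\xi)$ be a $C^1$ solution of Klötzler's inequality with bounded derivatives. Subtracting its total divergence from $r$ changes $J$ by a constant and makes the integrand nonnegative. Then $p=0$, $S_W=0$, $N_{W\tilde W}=0$ is feasible. In this sense Definition 2 extends the classical verification.

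## 3. Auxiliary results on refinements of arrays

In dynamic programming the children of a window are treated independently of each other. The resulting arrays therefore need not come from one function. In this section we estimate how far they are from doing so.

Let $y$ be an array of generation $j$ on $W\in\mathcal W_j$, and let $\nu\ge j$. Among $W$ and its descendants, call those of generation less than $\nu$ *inner windows* and those of generation $\nu$ *end windows*. A *refinement of $(W,y)$ of depth $\nu$* is obtained by starting with $y_W=y$ and repeating the following step. On an inner window $V$, choose an array $z_V$ of the next generation with $\bar z_V=y_V$, and put $y_{V'}=z_V|_{V'}$ for its children $V'$.

For a refinement, let $\zeta=\zeta_{y_V}$ on each end window $V$ and $\zeta=0$ outside $W$. Put
$$\omega_{\rm in}=\sum_{V\text{ inner}}\omega(z_V;V),\qquad\omega_{\rm end}=\sum_{V\text{ end}}\omega(y_V;V).$$

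We shall need only one system of fluxes. For a window $V$ with mesh size $h$, let $\Sigma_V$ be the union of the boundaries of its children. For a piece $D\subset V$ of the next generation, put $\chi_V(D)=1$ if all points of $D$ are within distance $2h$ of $\Sigma_V$ in the maximum norm, and $\chi_V(D)=0$ otherwise. Let $n(D)$ be the number of windows of mesh size $h$ containing $D$. Define
$$N^0_{V\tilde V}(z)=\sum_{D\subset V\cap\tilde V}\frac{\chi_V(D)-\chi_{\tilde V}(D)}{n(D)}\,\omega_D(z),\qquad\beta_V(z)=\sum_{D\subset V}\chi_V(D)\,\omega_D(z).$$
Then
$$\sum_{\tilde V}N^0_{V\tilde V}=\beta_V-\sum_{D\subset V}\frac{n'(D)}{n(D)}\,\omega_D,\qquad\text{where } n'(D)=\sum_{\tilde V\supset D}\chi_{\tilde V}(D).$$
We have $n(D)\ge(k-1)k^{m-1}$. Since $\Sigma_{\tilde V}$ lies in $3m$ hyperplanes, each of which has at most five positions close to a given point, $n'(D)\le15mk^{m-1}$. So the totals
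$$N=\sum_{V\text{ inner}}\sum_{\tilde V}N^0_{V\tilde V}(z_V),\qquad\beta=\sum_{V\text{ inner}}\beta_V(z_V)$$
of a refinement satisfy
$$\beta-\frac{30m}k\,\omega_{\rm in}\le N\le\omega_{\rm in}.\tag{7}$$

**Assertion 2:** *Every refinement of $(W,y)$ satisfies*
$$\omega_{\rm in}\le C\|\zeta-\zeta_y\|_W^2+2\omega_{\rm end}+2\omega(y;W).\tag{8}$$

**Proof:** Write $\omega=\Theta+\Gamma$, where $\Theta$ collects the single cells and $\Gamma$ the pairs. Let $V$ be an inner window with mesh size $h$, and put $z=z_V$ and $\Delta_V=\|F_z-F_{\bar z}\|_V^2$. For a cell $P$ of $V$, the matrix $F_P(\bar z)$ is the mean of the $F_{P'}(z)$ over its $2^m$ subcells $P'$.

Take two subcells adjacent in direction $\alpha$, with consecutive face values $z_0,z_1,z_2$. Then
$$\tfrac12(z_0+z_2)-\tfrac14(z_0+2z_1+z_2)=\tfrac14\big((z_2-z_1)-(z_1-z_0)\big).$$
Hence $s_{P,\alpha}$ differs from the mean of the $s_{P',\alpha}$ by at most $Ch\max_{P'}|F_{P'}-F_P|$. The same holds for $s_{P,\alpha}-\xi_P$. The subcells have side $h/2$, so Jensen's inequality and $|a+b|^2\le2|a|^2+2|b|^2$ give
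$$\Theta(\bar z;V)\le\tfrac12\Theta(z;V)+C\Delta_V.$$

The fine pairs lying inside one coarse cell contribute at most $C\Delta_V$ to $\Gamma(z;V)$. The common face of a coarse pair is crossed by $2^{m-1}$ fine pairs, each of weight $2^{-m}h^m$. Using $|a+b|^2\le\frac43|a|^2+4|b|^2$, we obtain
$$\Gamma(z;V)\le\tfrac23\Gamma(\bar z;V)+C\Delta_V.$$

With $\Phi=2\Theta-2\Gamma$, the two estimates yield
$$\omega(z;V)\le\Phi(z;V)-\Phi(\bar z;V)+C\Delta_V\le\sum_{V'\text{ child of }V}\Phi(y_{V'};V')-\Phi(y_V;V)+C\Delta_V.$$
The second inequality holds because the pairs shared by two children enter $\Phi$ with a negative sign. Now sum over all inner windows. The terms with $\Phi$ telescope, and $|\Phi|\le2\omega$. The functions $F_{z_V}-F_{\bar z_V}$ are dyadic martingale differences and hence mutually orthogonal. Therefore $\sum_V\Delta_V\le\|\zeta-\zeta_y\|_W^2$. ∎

For a cell $P$, let $P^*$ be the union of the $3^m$ cells of its generation which meet it.

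**Assertion 3:** *For each window $W$ there is a linear map $I_W$ from the arrays of its generation to Lipschitz functions on $W$ with the following properties.*

(i) *$I_Wy$ has the face means $y$ and vanishes outside $Q$.*

(ii) *On a cell $P\subset W$, it is a polynomial of degree at most 2 in each variable and depends only on the entries in $P^*\cap W$.*

(iii) *If these entries are the face means of an affine function $a$, then $I_Wy=a$ on $P$.*

(iv) $\|[I_Wy]-\zeta_y\|_W^2\le C\omega(y;W)$.

**Proof:** To a vertex $v\in Q\cap W$ assign the mean of the values $a_P(v)$ over the cells $P\subset W$ containing $v$. To the other vertices assign 0. Interpolate multilinearly, and then correct the face means by adding multiples of the functions
$$b_f=(1-|\tau_\alpha|)\prod_{\gamma\ne\alpha}6\tau_\gamma(1-\tau_\gamma).$$
Here $\tau$ are scaled coordinates on the two cells adjoining the face $f=\{\tau_\alpha=0,\ 0\le\tau_\gamma\le1\}$, and $b_f=0$ elsewhere. The function $b_f$ has mean 1 on $f$ and vanishes on all other faces. This gives (i) and (ii).

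For (iii) we only have to check that $a(v)=0$ at a vertex $v\notin Q$ of $P$. Such a vertex lies on a grid hyperplane which misses $Q$. The box $P^*\cap W$ is at least two cells wide in every direction, so the centres of its faces in this hyperplane span the hyperplane affinely. Since $a$ vanishes at these centres, $a(v)=0$.

The linear map $y\mapsto(I_Wy-a_P)|_P$ thus vanishes wherever the seminorm $\omega(y;P^*\cap W)^{1/2}$ does. It acts on each component of $\mathbf R^n$ separately. Up to translation and dilation, only finitely many such maps occur for all $k$ together. Consequently
$$h^{-2}\|I_Wy-a_P\|_P^2+\|\nabla(I_Wy-a_P)\|_P^2\le C\omega(y;P^*\cap W).$$
Summation over $P$ gives (iv). ∎

**Assertion 4:** *There is a $C_1\ge1$ with the following property. Let $k\ge C_1$ and $W\in\mathcal W_0$. Then for every refinement of $(W,0)$, of any depth, there is an $x\in H_0^1$ with*
$$N+\omega_{\rm end}+\|\zeta\|_{\mathbf R^m\setminus\Omega}^2\ \ge\ \frac1{C_1}\|\zeta-[x]\|^2-\frac{C_1}k\|x\|_1^2.\tag{9}$$

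**Proof:** Gradients of piecewise polynomial functions are taken cell by cell.

*Step 1: Decomposition into scales.* For an inner window $V$, put $d_V=I_{V'}y_{V'}-I_Vy_V$ on each child $V'$, and $d_V=0$ outside $V$. Since $y_W=0$, the sum $\hat x=\sum_Vd_V$ equals $I_Vy_V$ on each end window. By Assertion 3(iv),
$$\|\zeta-[\hat x]\|^2\le C\omega_{\rm end}.\tag{10}$$
Let $P$ be a cell of an inner window $V$, of the generation of $V$. By (i) and Gauss' theorem,
$$\int_P\nabla d_V\,dt=\int_P(F_{z_V}-F_{\bar z_V})\,dt=0.$$
Moreover, $d_V$ has mean zero on every face of $P$ which is disjoint from $\Sigma_V$.

*Step 2: Removal of the jumps.* Let $\eta$ be multilinear on the cells of the children of $V$, equal to 0 at the vertices on $\Sigma_V$ and to 1 at the other vertices. Then $\eta d_V$ is Lipschitz and vanishes on $\partial V$. Let $c_f$ be its mean over a face $f$ of the generation of $V$, and put
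$$\tilde d_V=\eta d_V-\sum_fc_fb_f,\qquad\theta_V=d_V-\tilde d_V.$$
The function $\tilde d_V$ is Lipschitz, vanishes on $\partial V$, and has mean zero on all these faces. Hence $\int_P\nabla\theta_V\,dt=0$ for each cell $P$ of $V$.

If $P\cap\Sigma_V=\emptyset$, then $\theta_V=0$ on $P$ by Step 1. On any cell $P$, the function $\theta_V$ depends linearly on the entries of $z_V$ in $P^*\cap V$. By (iii), it vanishes if these entries come from an affine function. The argument used for (iv) therefore gives
$$h^{-2}\|\theta_V\|_P^2+\|\nabla\theta_V\|_P^2\le C\omega(z_V;P^*\cap V).$$
If $P$ meets $\Sigma_V$, then all points of $P^*$ are within distance $2h$ of $\Sigma_V$. Thus
$$h^{-2}\|\theta_V\|^2+\|\nabla\theta_V\|^2\le C\beta_V(z_V).\tag{11}$$

*Step 3: Summation over the scales.* Each dyadic cell $P$ belongs to at most one inner window $V$ of its own generation $j(P)$. Put $f_P=1_P\nabla\theta_V$. This function has mean zero and is a polynomial of bounded degree on each of the $2^m$ subcells of $P$. Let $E_i$ denote averaging over the cells of generation $i$. Then
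$$f_P=\sum_{l\ge0}f_{P,l},\qquad f_{P,l}=(E_{j(P)+l+1}-E_{j(P)+l})f_P,\qquad\|f_{P,l}\|\le C2^{-l}\|f_P\|.$$
For fixed $l$ the functions $f_{P,l}$ are mutually orthogonal, because any two of them have disjoint supports or belong to different martingale levels. By (11),
$$\Big\|\sum_V\nabla\theta_V\Big\|\le\sum_lC2^{-l}\Big(\sum_P\|f_P\|^2\Big)^{1/2}\le C\beta^{1/2}.$$
Inner windows of one generation do not overlap, so (11) also gives $\|\sum_V\theta_V\|\le C\sum_j2^{-j}\beta^{1/2}$. The function $\varphi=\sum_V\tilde d_V$ lies in $H^1(\mathbf R^m)$, and with (10) we obtain
$$\|\zeta-[\varphi]\|^2\le C(\beta+\omega_{\rm end}).$$

*Step 4: The boundary condition.* Extend the restriction of $\varphi$ to $\mathbf R^m\setminus\overline\Omega$ by a bounded $H^1$ extension operator, and subtract the result from $\varphi$. This gives an $x\in H_0^1$ with $\|x-\varphi\|_1\le C\|[\varphi]\|_{\mathbf R^m\setminus\Omega}$. Hence
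$$\|\zeta-[x]\|^2\le C\Big(\beta+\tfrac12\omega_{\rm end}+\|\zeta\|_{\mathbf R^m\setminus\Omega}^2\Big).$$
For $k\ge120m$, the inequalities (7) and (8) give
$$\beta+\tfrac12\omega_{\rm end}\le N+\omega_{\rm end}+\frac Ck\|\zeta\|^2.$$
Finally we use $\|\zeta\|^2\le2\|x\|_1^2+2\|\zeta-[x]\|^2$. For large $k$ the last term can be absorbed, and (9) follows. ∎

## 4. Statement of the optimality criterion

**Theorem 1:** *There is a constant $C_0$, depending only on $\Omega$, with the following property. Let $k\ge C_0$ be odd, $p$ a costate and $K>0$, and suppose that*
$$\mu=\inf_{x\in H_0^1}\Big\{A_{p,K}(x)-\frac{C_0K}k\|x\|_1^2\Big\}>-\infty.$$
*Then there is an $S\in\mathbf S_k$ with costate $p$, margin $K/k$ and $L(S)\ge\mu$. Its fluxes are a constant multiple of the $N^0_{W\tilde W}$.*

**Proof:** Put $C_0=3C_1^2+4$, $\lambda=3C_1K$ and $\delta=K/k$. To a refinement of $(W,y)$ assign the cost
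$$\lambda(N+\omega_{\rm end})+\int_W\big(\ell_{p,\lambda}(t,\zeta)-2\delta|\zeta|^2\big)\,dt.\tag{12}$$
Let $S_W^\nu(y)$ be the infimum of (12) over all refinements of depth $\nu$. Refinements of the children of $W$ can be combined freely. Therefore, for $W\in\mathcal W_j$ and $\nu>j$,
$$S_W^\nu(\bar z)\le\sum_{W'}S_{W'}^\nu(z)+\lambda\sum_{\tilde W}N^0_{W\tilde W}(z).\tag{13}$$

*Lower bound.* Let $W\in\mathcal W_0$, and for a given refinement take $x$ from Assertion 4. Since $k\ge4$,
$$2\delta\|\zeta\|^2\le\frac{4K}k\|x\|_1^2+K\|\zeta-[x]\|^2.$$
Outside $\Omega$ we have $\ell_{p,\lambda}=\lambda|\zeta|^2$. By (9), the cost (12) is thus at least
$$\int_\Omega\ell_{p,2K}(t,\zeta)\,dt+2K\|\zeta-[x]\|^2-\frac{C_0K}k\|x\|_1^2.$$
By (2), this is at least $\mu$. Hence $S_W^\nu(0)\ge\mu$ for all $\nu$.

*Upper bound.* For arbitrary $(W,y)$, the face means of $I_Wy$ form a refinement of every depth. For these refinements, (5) and Assertion 3(iv) show that $\omega_{\rm end}\to0$ and $\limsup\|\zeta-\zeta_y\|_W^2\le C\omega(y;W)$ as $\nu\to\infty$. By (7) and (8), also $\limsup N\le C\omega(y;W)$. Moreover, (2) gives
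$$\ell_{p,\lambda}(t,\zeta)-2\delta|\zeta|^2\le\ell_{p,2\lambda}(t,\zeta_y)-\delta|\zeta_y|^2+2(\lambda+\delta)|\zeta-\zeta_y|^2.$$
Hence
$$\limsup_{\nu\to\infty}S_W^\nu(y)\le\int_W\big(\ell_{p,2\lambda}(t,\zeta_y)-\delta|\zeta_y|^2\big)\,dt+C\lambda\,\omega(y;W).\tag{14}$$

*Passage to the limit.* Each sequence $S_W^\nu(y)$ is bounded above by (14). Every array on a child extends by zero to its parent. So (13), the lower bound and induction on the generation show that each sequence is also bounded below.

Put $S_W=\limsup_\nu S_W^\nu$. The upper limit is subadditive, so (13) gives (HJ). Inequality (14) gives (B) with $\kappa$ a suitable multiple of $\lambda$. Finally, $\mathcal W_0$ has $k^m$ elements, so $L(S)\ge\mu$. ∎

**Theorem 2:** *An admissible pair $(x^*,u^*)$ is a stable strong local minimum if and only if, for some $\varepsilon>0$ and some odd $k$, the dual $(\mathrm D_k)$ of $(\mathrm P_\varepsilon)$ has a feasible element $S$ with positive margin and*
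$$L(S)=J(x^*,u^*).$$
*If the pair is stable with constants $c$ and $K$, then every odd $k\ge C_0\max\{1,K/c\}$ may be taken.*

**Proof:** Recall that $x^*=0$. If such an $S$ exists, then (6) is the inequality (4) with $c=\delta$ and $K=2\kappa$.

Conversely, (4) and $k\ge C_0K/c$ give $\mu\ge J(x^*,u^*)$ in Theorem 1. The element constructed there has a positive margin and $L(S)\ge J(x^*,u^*)$. Equality follows from Assertion 1. ∎

Next we relate stability to ordinary quadratic growth. Call a Borel function $\rho(t,\zeta)$ *regular* if $\rho(\cdot,0)\in L^1$, $\operatorname{grad}_\zeta\rho(\cdot,0)\in L^2$, and $\operatorname{grad}_\zeta\rho(t,\cdot)$ is Lipschitz on bounded sets, uniformly in $t$. Consider the following condition.

**(G)** For every $R>0$ there are $c,\varepsilon_1>0$ such that
$$\int_\Omega\big(\rho(t,[x])-\rho(t,0)\big)\,dt\ge c\|x\|_1^2$$
for all $x\in H_0^1$ with $|x|\le\varepsilon_1$ and $|\nabla x|\le R$.

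**Assertion 5:** *Let $\rho$ be regular, satisfy (G), and have $\rho(t,0)=r(t,0,u^*(t))$. Suppose that for some $\varepsilon_0,\Lambda>0$,*
$$|g(t,\xi,v)|\le\Lambda,\qquad\rho(t,\xi,g(t,\xi,v))\le r(t,\xi,v)$$
*whenever $\xi\in G(t)$, $|\xi|\le\varepsilon_0$ and $v\in U$. Then $(x^*,u^*)$ is stable.*

**Proof:** In this proof the constants may depend on the data. The Euler equation, which follows from (G), says that $\operatorname{grad}_\zeta\rho(\cdot,0)=(\operatorname{div}p,p)$ for a costate $p$. Put
$$e(t,\zeta)=\rho(t,\zeta)-\rho(t,0)-(\operatorname{div}p,p)\cdot\zeta.$$
For $\varepsilon\le\varepsilon_0$ let $B=\{(\xi,F):|\xi|\le\varepsilon,\ |F|\le\Lambda\}$. For $x\in H_0^1$ put $d(t)=\operatorname{dist}([x](t),B)$.

We use Lipschitz truncation [1, 5]. It provides an $\tilde x\in H_0^1$ with $|\nabla\tilde x|\le R:=C\Lambda$ which agrees with $x$ almost everywhere on the set where the maximal function of $|\nabla x|$ is at most $2\Lambda$. Since $|\nabla x|\le\Lambda+d$, the complement of that set has measure at most $C\|d\|^2/\Lambda^2$. Hence $\|x-\tilde x\|_1\le C\|d\|$.

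Take $c$ and $\varepsilon_1$ from (G). If $\|d\|\le\varepsilon$, then $\|\tilde x\|\le C\varepsilon$. As $\tilde x$ is $R$-Lipschitz, we can fix $\varepsilon$ so small that this implies $|\tilde x|\le\varepsilon_1$. If $\|d\|>\varepsilon$, then $\|x\|_1\le(2+\Lambda/\varepsilon)\|d\|$, and we take $\tilde x=0$ instead. In both cases (G) applies to $\tilde x$, and $\|x-\tilde x\|_1\le C'\|d\|$ with $C'$ independent of $x$.

By regularity there is an $M$ such that
$$e(t,\zeta)\ge e(t,[\tilde x])-\tfrac c2|[\tilde x]|^2-M|\zeta-[\tilde x]|^2\qquad(\zeta\in B).$$
For $(\mathrm P_\varepsilon)$ and $K\ge2M$ it follows that
$$A_{p,K}(x)-J(x^*,u^*)\ge\tfrac c2\|\tilde x\|_1^2-2M\|x-\tilde x\|_1^2+(K-2M)\|d\|^2.$$
For large $K$ the right-hand side is at least $\frac c2(\|\tilde x\|_1^2+\|x-\tilde x\|_1^2)\ge\frac c4\|x\|_1^2$. ∎

**Remark 2:** Suppose that a quadratic function $\hat S$ as in [16] verifies $(x^*,u^*)$, and that $r$ exceeds its total divergence by $c|(\xi,g)|^2$ on the feasible set. Then this divergence plus $c|\zeta|^2$ can serve as $\rho$. For $g=v$ and restrictions $f_i\ge0$ with multipliers $\lambda_i$, one can also use $\rho=r-\sum_i\lambda_if_i$ whenever it is regular and satisfies (G). No Riccati inequality is then required.

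We call (P) a *variational problem* if, after the normalization of Section 2, $g=v$, $U=\mathbf R^{n\times m}$ and $G(t)=\mathbf R^n$. Then $r=r(t,\zeta)$ and $J=J(x)$.

**Corollary 1:** *Consider a variational problem with regular $r$. Then (G) holds for $\rho=r$ if and only if the following is true for every $\Lambda>0$. For some $\varepsilon$ and $k$, the problem restricted by $|x|\le\varepsilon$ and $|\nabla x|\le\Lambda$ has an $S\in\mathbf S_k$ with positive margin and $L(S)=J(0)$.*

**Proof:** Combine Assertion 5 and Theorem 2 for one direction, and use (6) for the other. ∎

The normalized integrand is regular, for example, if the original one is of class $C^2$ and $x^*$ is merely Lipschitz.

**Corollary 2** (Jacobi's condition in Riccati form): *Consider a variational problem in which $r(t,\cdot)$ is a quadratic form with measurable coefficients and $|r(t,\zeta)|\le M|\zeta|^2$. Then $J$ is coercive on $H_0^1$ if and only if, for some $k$, the inequalities (HJ) and (B) have a solution with $p=0$ and $\delta>0$ in which all $S_W$ and $N_{W\tilde W}$ are quadratic forms. If $J\ge c\|\cdot\|_1^2$, every odd $k\ge6C_0(M/c)^2$ may be taken.*

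**Proof:** Such a solution has $L(S)=0$, so (6) gives coercivity.

Conversely, let $J\ge c\|\cdot\|_1^2$. Then $c\le M$, and we put $K=3M^2/c$. We have
$$\ell_{0,K}\ge r-\frac{M^2}{K-M}|\zeta|^2\ge r-\frac c2|\zeta|^2,$$
so $\mu=0$ in Theorem 1. The cost (12) is now a quadratic form in the refinement. Its finite partial infimum $S_W^\nu$ is therefore a quadratic form in $y$. These forms are bounded in $\nu$ for each $W$. In the last step of the proof of Theorem 1 we may thus take the limit along a diagonal subsequence. ∎

Theorem 1 also applies without any minimizer. Put $v_K=\inf_xA_{0,K}(x)$. Let the *relaxed value* $v^\circ$ be the infimum of $\liminf J(\xi_i,u_i)$ over all sequences $(x_i,\xi_i,u_i)$ as in (3) with $\|w_i\|_\Omega\to0$.

**Corollary 3:** (a) *Suppose that $r$ is bounded below and that $|(\xi,g(t,\xi,v))|\le\Lambda(t)$ for $\xi\in G(t)$ and $v\in U$, with $\Lambda\in L^2(\Omega)$. Then, for all $K>0$ and odd $k\ge4C_0$,*
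$$v_K-\frac{4C_0K}k\|\Lambda\|_\Omega^2\le\sup(\mathrm D_k)\le v^\circ.\tag{15}$$
*In particular, $\sup(\mathrm D_k)\to v^\circ$ as $k\to\infty$.*

(b) *Suppose that a variational problem satisfies, with some $M\ge1$,*
$$|r(t,\zeta)-r(t,\zeta')|\le M(1+|\zeta|+|\zeta'|)|\zeta-\zeta'|,\qquad J(0)\le M,\qquad J(x)\ge M^{-1}\|x\|_1^2-M.$$
*Then $0\le\inf(\mathrm P)-\sup(\mathrm D_k)\le CM^3k^{-1/2}$ for odd $k\ge CM^4$.*

**Proof:** (a) The upper bound follows from (6) and (3). From $|\zeta|^2\le2\Lambda^2+2|\zeta-(\xi,g)|^2$ we get
$$\ell_{0,2K}-\frac{2C_0K}k|\zeta|^2\ge\ell_{0,K}-\frac{4C_0K}k\Lambda^2.$$
Theorem 1, applied with $2K$, gives the lower bound. Near-minimizers of (3) with $p=0$ have $\|w\|_\Omega^2=O(1/K)$, so $v_K\to v^\circ$ as $K\to\infty$.

(b) For $K=M\sqrt k$, Young's inequality gives $\ell_{0,K}\ge r-4Mk^{-1/2}(1+|\zeta|^2)$. Put $\gamma=(4+C_0)Mk^{-1/2}$, and let $k$ be so large that $\gamma M\le1$. Since $\|x\|_1^2\le M(J(x)+M)$, we obtain
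$$\mu\ge(1-\gamma M)\inf(\mathrm P)-\gamma(1+M^2)\ge\inf(\mathrm P)-3\gamma M^2.\qquad∎$$

Part (b) covers the approximation from below of quasiconvex envelopes of such integrands. We do not claim that its exponent is optimal.

## 5. Sharpness of the range

**Theorem 3:** *Let $m\ge2$, $n=4m$, and let $k\ge3$ be odd. There is a problem (P) on $\Omega$ with bounded data and $U=\{-1,0,1\}$ for which $(0,0)$ is a stable strong local minimum with $c=1/4$ and $K=Ck$. Nevertheless, for every $\varepsilon>0$, the dual of $(\mathrm P_\varepsilon)$ satisfies $\sup(\mathrm D_k)<J(0,0)=0$.*

**Proof:** *The problem.* Choose $\psi\in C_c^\infty((-1,1)^m;\mathbf R^m)$ with $\psi(t)=t$ on $(-\frac23,\frac23)^m$ and with mean zero on every face of the unit grid. The means can be adjusted by small bumps outside the smaller cube.

For a small $h=2^{-j}$, take a grid square in $\Omega$ of side $(k+3)h$, parallel to the first two axes. Let $v_1,\dots,v_q$, where $q=4(k+3)$, be the grid points on its boundary in cyclic order, with $v_1$ the midpoint of a side. Put
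$$A_i=v_i+h(-1,1)^m,\qquad B_i=v_i+h\big(-\tfrac23,\tfrac23\big)^m,\qquad E=\bigcup_iB_i.$$
We choose the square so that all $A_i$ lie in $\Omega$, and call their union a *ring*.

Let $\psi_i(t)=h\psi((t-v_i)/h)$, placed in one of the four blocks of $\mathbf R^{4m}$ according to the parities of the first two coordinates of $v_i/h$. Functions in the same block have disjoint supports. Put $\sigma_i(t)=1$, except that $\sigma_1(t)=-1$ for $t\in A_q$. Note that $A_1\cap A_q$ meets no other $A_i$. Define $\Psi=\sum_i\sigma_i\nabla\psi_i$ and
$$g=v\Psi(t),\qquad r=v^2\big(|\Psi(t)|^2-a1_E(t)\big),\qquad G(t)=\Big\{\xi:|\xi|\le\sum_i|\psi_i(t)|\Big\},$$
where $a=2\|\Psi\|^2/|E|\le C$.

*Stability.* Let $x\in H_0^1$, let $u$ be a control, and put $w=\nabla x-u\Psi$. On $B_i$, the corresponding block of $\nabla x$ equals $u\sigma_iI+w'$, where $w'$ is that block of $w$. The symmetry of second derivatives gives, in the sense of distributions,
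$$\partial_\gamma(u\sigma_i)=\partial_\alpha w'_{\alpha\gamma}-\partial_\gamma w'_{\alpha\alpha}\qquad(\alpha\ne\gamma).$$
Nečas' inequality [15] states that on a cube the $L^2$ distance of a function from its mean is at most $C$ times the $H^{-1}$ norm of its gradient. We apply it after rescaling $B_i$, and round the mean to a nearest integer $n_i$. Since $u\sigma_i$ is integer-valued,
$$\|u\sigma_i-n_i\|_{B_i}\le C\|w\|_{B_i}.$$

Suppose first that $\|w\|_E^2\le c_1h^m$ with a small constant $c_1$. Then $u\sigma_i=n_i$ on most of each overlap of $B_i$ with its two neighbours. This forces $n_1=\dots=n_q=-n_1$, so all $n_i$ vanish and $\|u\|_E^2\le C\|w\|_E^2$. Otherwise $\|u\|_E^2\le|E|\le Ck\|w\|_E^2$. In both cases,
$$J+Ck\|w\|^2\ge\|u\Psi\|^2+\|w\|^2\ge\tfrac12\|\nabla x\|^2\ge\tfrac14\|x\|_1^2.$$
This is (4) with $p=0$.

*The dual value.* For a rectangular set with sides at most $kh$, the indices $i$ for which $A_i$ meets the set form an arc of the cycle, lying on at most two adjacent sides of the square. For a window $W$ of generation at least $j$, put $x_W=\sum_i\epsilon_i\psi_i$, the sum running over its arc. The signs $\epsilon_i=\pm1$ are chosen constant along the arc, except for a change between $q$ and $1$.

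Then $x_W=\pm x_{\tilde W}$ on $W\cap\tilde W$ for any two such windows, with one sign on the whole intersection. On $W$ we have $x_W(t)\in G(t)$ and $\nabla x_W=u_W\Psi$, where $|u_W|=1$ on the ring and $u_W=0$ elsewhere. All face means of $x_W$ of generation at most $j$ vanish. For windows of generation less than $j$, put $x_W=0$.

Let $S\in\mathbf S_k$. For $W\in\mathcal W_l$, average (HJ) over the two arrays $\pm y^{l+1}(x_W)$, and sum over $W$. The fluxes cancel, because the two pairs of arrays agree on each intersection. By induction,
$$L(S)\le k^{-m}\sum_{W\in\mathcal W_l}\tfrac12\Big(S_W(y^l(x_W))+S_W(-y^l(x_W))\Big)\qquad\text{for all }l.$$
Now apply (B), and estimate $\ell_{p,\kappa}$ from above by the choices $(\xi,v)=\pm(x_W,u_W)$. The terms containing $p$ cancel in the average. The $x_W$ are uniformly bounded in $C^2$, so the terms containing $\kappa$ tend to zero as $l\to\infty$. Hence
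$$L(S)\le\|\Psi\|^2-a|E|=-\|\Psi\|^2.\tag{16}$$

This argument applies to $(\mathrm P_\varepsilon)$ as soon as $Ch\le\varepsilon$. To cover all $\varepsilon$, take a sequence of disjoint rings with $h\to0$, and define the data on each ring as above. The stability estimates add up with the same constants, and (16) can be applied to any sufficiently small ring. ∎

**Remark 3:** For a single ring we have $v_K=0$ with $K=Ck$, and we can take $\|\Lambda\|_\Omega^2\le C\|\Psi\|^2$. So (16) shows that the order $K/k$ in (15) is also optimal.
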